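# Necessary and Sufficient Conditions for Unique Convergence of Asynchronous Imitation Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is *uniquely convergent* if incentives offered at an equilibrium lead it to a state that does not depend on the order in which agents revise. Riehl, Ramazi and Cao proved this property for two-strategy $A$-coordinating games. We give a weaker condition, $A$-coherence, which is sufficient for arbitrary update rules and any finite number $m$ of strategies, and which allows agents to leave the target strategy $A$ and return to it. For families of rules that include plain copying and never introduce a strategy other than $A$, the condition is also necessary for unique convergence on all directed networks. A failure is then witnessed by at most $m^3+1$ agents. For imitation of the highest earner on undirected networks, with positive diagonal payoffs and ties broken by fixed rankings, we determine exactly which sets of payoff matrices guarantee unique convergence. With two strategies, weak opponent coordination is necessary and sufficient. With three or more, strict opponent coordination never suffices, but other explicit classes of games do.

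## I. Introduction

A planner who subsidizes a behavior can rarely decide who will reconsider it first. The effect of a subsidy is therefore predictable only if it does not depend on the order of revisions. Riehl, Ramazi and Cao [1, Theorem 1] established this for two-strategy network games that are *$A$-coordinating*, meaning that additional $A$-players never turn an agent away from $A$. They applied the result to opponent-coordinating imitators and built control algorithms on it, as they did for best responders in [2]. They expected the property to fail for non-coordinating agents.

Sakhaei, Maleki and Ramazi [3] extended unique convergence to *coordinating populations* with any number of strategies, in which an agent's choice can change only to a strategy that someone has newly adopted. Equilibration from arbitrary states is studied in [3]–[5], and Neary [6] determines the extremal reachable equilibria of binary supermodular games. The uniqueness results of [1]–[3] are sufficient conditions. They can be viewed as instances of the principle that a monotone iteration reaches a least fixed point [7], [8]. Other work obtains independence of the schedule from commutativity [9], [10], or relates it to order properties of a given algorithm or specification [11], [12].

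In this paper, we replace the sufficient condition of [1] by one that needs no order on the strategies and is exact for imitative rules. Our main result, Theorem 1, shows that every network over an *$A$-coherent* family of rules is uniquely convergent. It also proves the converse, over directed networks, for families that contain the copy rule and never introduce a strategy other than $A$. Theorem 2 identifies a class of memoryless rules for which unique convergence forces a partial order to exist. Theorem 3 returns to the undirected imitation model of [1] and classifies the sets of payoff matrices with positive diagonals, for every number of strategies.

Two tools are adapted from elsewhere. Turning a transient change into a permanent one by feedback is the classical way in which hazards corrupt asynchronous circuits [13]. Generating a relation from a set of operations, and asking whether it is an order, is standard in universal algebra [14]. The proofs below are self-contained.

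## II. Asynchronous Network Games

Let $S$ be a set of $m\ge2$ strategies containing the target strategy $A$. An *update rule* of arity $d$ is a map $f:S\times S^d\to S$. An agent who plays $p$ and observes the strategies $a=(a_1,\dots,a_d)$ revises to $f(p;a)$. We require that a second look at the same observations changes nothing:
$$f(f(p;a);a)=f(p;a).\tag{1}$$
A rule that ignores $p$ is *memoryless*. It satisfies (1) and is written $f(a)$. Agents may observe themselves, so every map $S^n\to S$ is admissible and (1) excludes no dynamics. The *copy rule* is $f(a_1)=a_1$.

A *family* $\mathfrak F$ is a set of rules together with a reflexive relation $\rightsquigarrow$ between rules of equal arity. We read $f\rightsquigarrow g$ as "some incentive turns $f$ into $g$". In a *network over $\mathfrak F$*, each agent $i\in\{1,\dots,n\}$ has a rule $f_i\in\mathfrak F$ and a list of observed agents of the appropriate length, with repetitions allowed. For a state $x\in S^n$, let $x^i$ be the vector of strategies observed by $i$. The state is an *equilibrium* if $f_i(x_i;x^i)=x_i$ for all $i$.

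At time $0$ the network is at an equilibrium $x(0)$, and each $f_i$ is replaced by some $g_i$ with $f_i\rightsquigarrow g_i$. At each time $k$, a nonempty set of agents is active. Each active agent updates by
$$x_i(k+1)=g_i\big(x_i(k);x^i(k)\big),$$
and the others keep their strategies. The resulting sequence of states is a *run*.

**Assumption 1.** No agent has a last activation.

The network is *uniquely convergent* if, for every such $x(0)$ and $(g_i)$, all runs are eventually constant and have the same limit. Our positive results allow simultaneous activations. Our counterexamples activate one agent at a time, as in [1].

## III. Unique Equilibrium Convergence of $A$-Coherent Network Games

Instead of ordering the strategies, we keep track of the triples of strategies that an agent may play at three successive moments.

Let $T\subseteq S^3$. A *test over $T$* is a tuple $(f,g,p,a,b,c)$ such that
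$$f\rightsquigarrow g,\qquad f(p;a)=p,\qquad (a_j,b_j,c_j)\in T\ \text{ for all } j.$$
Its *outcomes* are $q=g(p;b)$ and $r=g(p;c)$, and it *produces* the triples $(p,q,r)$ and $(p,p,r)$. The set $T$ is *closed* if it contains every constant triple $(p,p,p)$ and every triple produced by a test over $T$.

**Definition 1.** A family is *$A$-coherent* if some closed set $T$ satisfies the following.

- **(C1)** Every test over $T$ has $g(q;c)=r$.
- **(C2)** If $(p,q,p)\in T$ and $p\ne A$, then $q=p$.

Condition (C1) says that an intermediate revision leaves no trace, and it is automatic for memoryless rules. Condition (C2) forbids returning to a strategy other than $A$.

Both conditions pass to closed subsets, so it suffices to check the smallest closed set $T^*$. This set is built from the constant triples by adding produced triples one at a time, in at most $m^3$ rounds. For a finite family given by tables, $A$-coherence is therefore decidable in polynomial time.

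**Proposition 1.** *Every network over an $A$-coherent family is uniquely convergent, and each agent switches at most $2(m-1)$ times.*

The proof rests on a lemma that does not use (C2).

**Lemma 1.** *Let $T$ be closed and satisfy (C1). Along any run of any network over $\mathfrak F$:*

1. *$(x_i(k_0),x_i(k_1),x_i(k_2))\in T$ for all $i$ and all $k_0\le k_1\le k_2$;*
2. *if $i$ is active at time $k$, then $x_i(k+1)=g_i(x_i(0);x^i(k))$.*

*Proof.* Suppose that statement 1 holds for $k_2\le k$ and statement 2 holds for activations before $k$. This is true for $k=0$. Fix $i$ and define
$$h(\tau)=g_i(x_i(0);x^i(\tau)).$$
For $\tau\le\tau'\le k$, the tuple
$$\big(f_i,g_i,x_i(0),x^i(0),x^i(\tau),x^i(\tau')\big)\tag{2}$$
is a test with outcomes $h(\tau)$ and $h(\tau')$. By (C1),
$$g_i(h(\tau);x^i(\tau'))=h(\tau').\tag{3}$$
Statement 2 at time $k$ is immediate if this is the first activation of $i$. Otherwise it follows from (3), with $\tau$ the previous activation and $\tau'=k$.

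Now let $k_2=k+1$. Let $\tau_\ell$ be the last activation of $i$ before $k_\ell$, if there is one, so that $x_i(k_\ell)=h(\tau_\ell)$. There are four cases.

- If $\tau_2$ does not exist, the triple is constant.
- If only $\tau_2$ exists, the triple is produced by (2) with $\tau=0$ and $\tau'=\tau_2$.
- If only $\tau_1$ and $\tau_2$ exist, it is produced by (2) with $\tau=\tau_1$ and $\tau'=\tau_2$.
- If all three exist, then by (3) the tuple $(g_i,g_i,h(\tau_0),x^i(\tau_0),x^i(\tau_1),x^i(\tau_2))$ is a test with outcomes $h(\tau_1)$ and $h(\tau_2)$.

In every case the triple lies in $T$. ∎

*Proof of Proposition 1.* By Lemma 1 and (C2), an agent enters and leaves each strategy other than $A$ at most once. Every switch enters or leaves such a strategy, which gives the bound. In particular, every run is eventually constant.

Consider two runs from $x(0)$ under the same incentives. Denote the first by $x(k)$ and its limit by $y$, and let $z$ be the limit of the second. Lemma 1, applied to a late activation in the second run, gives $z_i=g_i(x_i(0);z^i)$.

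We first show by induction on $k$ that
$$(x_i(0),x_i(k),z_i)\in T\qquad\text{for all } i.\tag{4}$$
For $k=0$ this is Lemma 1 applied to the second run. In the inductive step, only agents $i$ active at time $k$ need attention. For such an agent, $(f_i,g_i,x_i(0),x^i(0),x^i(k),z^i)$ is a test with outcomes $x_i(k+1)$ and $z_i$. This proves (4), and (C1) also gives
$$g_i(x_i(k+1);z^i)=z_i\qquad\text{whenever $i$ is active at time $k$.}\tag{5}$$
Taking $k$ large in (4) and (5), and then exchanging the roles of the runs, we obtain
$$(x_i(0),z_i,y_i)\in T,\qquad g_i(z_i;y^i)=y_i.\tag{6}$$

Next we show by induction on $k$ that
$$(x_i(k),z_i,y_i)\in T\qquad\text{for all } i.$$
The case $k=0$ is in (6). Let $i$ be active at time $k$ and put $p=x_i(k+1)$. By (1) and the induction hypothesis, $(g_i,g_i,p,x^i(k),z^i,y^i)$ is a test. Its first outcome is $z_i$ by (5). Its second outcome is $g_i(z_i;y^i)=y_i$ by (C1) and (6). This completes the induction.

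For large $k$ we get $(y_i,z_i,y_i)\in T$, and by symmetry $(z_i,y_i,z_i)\in T$. If $y_i\ne z_i$, one of these two strategies differs from $A$, which contradicts (C2). Hence $y=z$. ∎

For the converse, call a family *imitative* if each of its rules satisfies
$$f(p;a)\in\{p,a_1,\dots,a_d,A\}.$$
For $m=2$, this only requires that an $A$-player who observes nothing but $A$ keeps it.

**Proposition 2.** *Let $\mathfrak F$ be imitative and contain the copy rule. If $\mathfrak F$ is not $A$-coherent, then some network over $\mathfrak F$ with at most $m^3+1$ agents is not uniquely convergent.*

*Proof.* List $T^*$ as $t_1,\dots,t_L$, with the constant triples first and each later triple produced by a test over earlier ones. For $m\le\ell\le L$, define a network $\Gamma_\ell$ with one agent for each of $t_1,\dots,t_\ell$.

- The agent of a constant triple copies herself and receives no incentive.
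- The agent of a triple produced by $(f,g,p,a,b,c)$ has rule $f$, changed to $g$ at time $0$. She observes the agents of the triples $(a_j,b_j,c_j)$.

Let $\xi_1,\xi_2,\xi_3$ be the states in which every agent plays the first, second and third entry of her triple, respectively. Then $\xi_1$ is an equilibrium before the incentives, and we take it as the initial state.

Let $\alpha$ be the schedule that activates all agents in the order of the list. It leads from $\xi_1$ to $\xi_3$, which is an equilibrium of the new rules by (1). Let $\beta$ activate, in the same order, only the agents whose first two entries differ. It leads from $\xi_1$ to $\xi_2$.

*Case 1: (C1) fails for a test $(f,g,p,a,b,c)$ over $T^*$.* We may assume that $\Gamma_L$ is uniquely convergent, since otherwise we are done. Add an agent $w$ who starts at $p$, is wired to this test as above, and is observed by nobody.

Applying $\alpha$ and then activating $w$ gives an equilibrium in which $w$ plays $r$. Alternatively, apply $\beta$ and activate $w$, who moves to $q$. Then activate the other agents until they reach $\xi_3$, and activate $w$ again. By (1), the result is an equilibrium, and in it $w$ plays $g(q;c)\ne r$.

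*Case 2: (C1) holds for $T^*$ but (C2) fails.* Let $t_\ell=(p,q,p)$ be the first violating triple. In $\Gamma_\ell$, let $w$ be its agent and let $v$ be the agent of $(p,p,p)$. Rewire $v$ so that she copies $w$. The state $\xi_1$ remains an equilibrium before the incentives. The schedule $\alpha$ still leads to the equilibrium $\xi_3$, in which $p$ is played.

We construct another run in which $p$ dies out. First apply $\beta$, after which $w$ plays $q$. Next activate all agents except $v$ and $w$ in order. By statement 2 of Lemma 1, each moves to her third entry. Then activate $v$, who copies $q$. Now no agent of a constant triple plays $p$.

Finally, activate the agents of the nonconstant triples in order. We claim that none of them chooses $p$. By induction, the active agent does not observe $p$. If she is not currently playing $p$, the claim follows because her rule is imitative and $p\neq A$. If she is playing $p$, then she is not $w$, and her third entry is $p$. By the minimality of $\ell$, her first entry is not $p$. By Lemma 1, her choice is the value of her rule at this first entry and her observations, so it is not $p$ either.

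Nobody plays $p$ now, and imitative rules cannot reintroduce it. No continuation of this run reaches $\xi_3$. ∎

Repeated observations and self-observations are inessential in these networks. At the cost of more agents, one can insert a copier on every link and activate the copiers after each step.

The two propositions together give the main result.

**Theorem 1.** *Let $\mathfrak F$ be a family of update rules on $m$ strategies.*

1. *If $\mathfrak F$ is $A$-coherent, then every network over $\mathfrak F$ is uniquely convergent.*
2. *If $\mathfrak F$ is imitative and contains the copy rule, then the following are equivalent: $\mathfrak F$ is $A$-coherent; every network over $\mathfrak F$ is uniquely convergent; every network over $\mathfrak F$ with at most $m^3+1$ agents is uniquely convergent.*

The familiar monotone case follows at once.

**Corollary 1.** *Let $\preceq$ be a partial order on $S$. Suppose that every rule is nondecreasing in all its arguments, and that $f\rightsquigarrow g$ implies $f\preceq g$ pointwise. Then the family is $A$-coherent, and every agent's strategy is nondecreasing along every run.*

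*Proof.* Take $T=\{(p,q,r):p\preceq q\preceq r\}$, which satisfies (C2). In any test, $p=f(p;a)\preceq q\preceq r$, so $T$ is closed. Moreover,
$$r=g(p;c)\preceq g(q;c)\preceq g(r;c)=r,$$
which is (C1). The last claim follows from Lemma 1. ∎

The $A$-coordinating games of [1] are the case $S=\{B\prec A\}$. The coordinating populations of [3] are monotone for the order whose only strict relations are $p\prec A$. In both cases, incentives are understood to keep the rules in the class and to redirect choices only to $A$. The next example shows that Theorem 1 goes beyond monotone rules.

**Example 1.** Let $S=\{A,B,R\}$. Take the copy rule, an incentive that turns it into the constant rule $A$, and the rule
$$h(a_1,a_2)=\begin{cases}B&\text{if } a_1\ne R\text{ and }a_2=B,\\ A&\text{otherwise.}\end{cases}$$
Writing triples as words, let
$$T=\{ppp,\ ppA,\ pAA: p\in S\}\cup\{AAB,\ ABB,\ ABA\}.$$
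Copying and its incentive preserve $T$. If $h$ starts at $A$, every possible output triple is in $T$. If it starts at $B$, its first input is never $R$, so it reproduces its second input. Thus $T$ is closed. The rules are memoryless and (C2) holds, so every network over this family is uniquely convergent.

Yet an agent using $h$ who observes $(R,B)$, then $(A,B)$, then $(A,A)$ plays $A,B,A$. Such a network is not $A$-monotone in the sense of [1], and no partial order satisfies the hypotheses of Corollary 1.

**Example 2.** The imitative hypothesis in statement 2 cannot be dropped. Let $S=\{A,B,C,R\}$, keep the copy rule and its incentive, and let $h(a_1,a_2)$ equal $C$ at $(A,R)$ and $B$ elsewhere. The input triples $RAA$ and $RRA$ produce $BCB$, so the family is not $A$-coherent.

Nevertheless, every network over it is uniquely convergent. A chain of copiers that ends in a cycle of copiers or at a constant agent settles on a determined strategy. Every other chain ends at an agent using $h$ and carries only $B$ and $C$, which $h$ does not distinguish. Hence the agents using $h$, and then their copiers, also settle on determined strategies.

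## IV. Imitation Update Rules

### A. Selecting an Observed Strategy

A memoryless rule is *selective* if $f(a)\in\{a_1,\dots,a_d\}$ for all $a$. For such rules, unique convergence forces an order to exist.

**Theorem 2.** *Let every rule of $\mathfrak F$ be selective or constantly $A$, and let $f\rightsquigarrow g$ imply $g(a)\in\{f(a),A\}$ for all $a$. Suppose that $\mathfrak F$ contains the copy rule and that some incentive turns it into the constant rule $A$. Then every network over $\mathfrak F$ is uniquely convergent if and only if all rules are nondecreasing for some partial order on $S$ with greatest element $A$.*

*Proof.* Sufficiency follows from Corollary 1. For necessity, Theorem 1 provides a closed set $T$ satisfying (C2).

Call a word *elementary* if it has the form $p\cdots pA\cdots A$, where either block may be empty. Let $W_L$ consist of the words obtained by applying compositions of selective rules of $\mathfrak F$, letter by letter, to elementary words of length $L$. Such compositions are again selective.

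The incentive on the copy rule puts all elementary triples in $T$. Tests with $f=g$ show that $T$ is preserved when a rule is applied letter by letter. Hence every three-letter subsequence of a word in $W_L$ belongs to $T$.

Let $\preceq$ be the transitive closure of $W_2$, viewed as a relation. It is reflexive, and $p\preceq A$ for all $p$. Changing one argument at a time shows that all rules are nondecreasing for $\preceq$. It remains to prove antisymmetry.

Suppose that an equivalence class $K$ of $\preceq$ has at least two elements. We show that every $W_L$ contains a word over $K$ whose consecutive letters differ. This is clear for $L=1$. Let $w=\varphi(u_1,\dots,u_e)\in W_L$ be such a word, where $\varphi$ is a composition and the $u_j$ are elementary. Let $p$ be the first letter of $w$. A $W_2$-path to $p$ from another element of $K$ stays in $K$, so there is $p'\in K\setminus\{p\}$ with $p'p\in W_2$.

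If $u_j$ begins with $p$, write $u_j=p^\nu A^{L-\nu}$ with $\nu\ge1$. Then $p'u_j\in W_{L+1}$. To see this, represent $p'p$ by a composition applied to elementary words $cc'$, and replace each $cc'$ by the elementary word $c(c')^\nu A^{L-\nu}$. The composition maps $(A,\dots,A)$ to $A$, so its output is $p'u_j$. If instead $u_j$ begins with $c\ne p$, then $cu_j$ is elementary.

Applying $\varphi$ to these extended words gives a word $p''w\in W_{L+1}$. The letter $p''$ is computed from arguments none of which equals $p$, so $p''\ne p$. These arguments are equivalent to those that gave $p$, so $p''\in K$. This completes the induction.

For $L=2m$, the resulting word has at least $m$ letters different from $A$, so one of them repeats. The word therefore has a subsequence $(p,q,p)$ with $p\neq A$ and $q\ne p$, contradicting (C2). ∎

For $m=2$ the only possible order is $B\prec A$. Under the hypotheses of Theorem 2, the $A$-coordinating condition of [1] is thus necessary as well as sufficient.

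### B. Imitating the Highest Earner

The model of [1] ties observations to payoffs on an undirected graph. The networks of Proposition 2 need not arise in it, so necessity requires a separate argument.

Let $\mathcal P$ be a nonempty set of real $m\times m$ matrices with positive diagonal entries. An *imitation network over $\mathcal P$* is a finite undirected graph in which agent $i$ has neighbors $\mathcal N_i$ and a matrix $\pi^i\in\mathcal P$. A reward $\rho_i\ge0$ is added to every entry of row $A$ of $\pi^i$, so her payoff is
$$u_i^\rho(x)=\sum_{j\in\mathcal N_i}\big(\pi^i_{x_ix_j}+\rho_i\mathbf 1[x_i=A]\big).$$
When active, she copies the highest earner in $\mathcal N_i\cup\{i\}$, breaking ties by a fixed ranking of this set. Denote her choice by $F_i^\rho(x)$. Unique convergence refers to all equilibria of $F^0$ and all reward vectors $\rho\ge0$.

**Definition 2.** A strategy $C\ne A$ is *inert* if $\pi_{Cs}=\pi_{CC}\le\pi_{As}$ for all $\pi\in\mathcal P$ and $s\in S$.

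An inert strategy is an outside option whose return does not depend on the opponent. We consider two conditions.

- **(P1)** Every strategy other than $A$ is inert, and $\pi_{As}\le\pi_{AA}$ for all $\pi\in\mathcal P$ and $s\in S$.
- **(P2)** Exactly one strategy $B\ne A$ is not inert, and for all $\pi\in\mathcal P$, all $s\in S$ and all inert $C$,
$$\pi_{AB}\le\pi_{As}\le\pi_{AA},\qquad \pi_{BA}\le\pi_{Bs}\le\pi_{BB},\qquad \pi_{CC}\le\pi_{Bs}.$$

Order $S$ by placing $A$ at the top and, under (P2), $B$ at the bottom. Distinct inert strategies are incomparable. States are ordered componentwise.

**Proposition 3.** *Under (P1) or (P2), if $y\preceq z$ and $\rho\le\rho'$, then $F_i^\rho(y)\preceq F_i^{\rho'}(z)$ for every $i$.*

*Proof.* Write $u_j=u_j^\rho(y)$ and $u_j'=u_j^{\rho'}(z)$. Row $A$ of each matrix is nondecreasing in the order, and row $B$ is nonincreasing. Each inert row is constant and is at most every entry of rows $A$ and $B$. Under (P1), references to $B$ are vacuous. It follows that
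$$y_j\ne B\ \Rightarrow\ u_j'\ge u_j,\qquad z_j\ne A\ \Rightarrow\ u_j'\le u_j.$$

Suppose that $i$ copies $j$ at $(y,\rho)$ and $\ell$ at $(z,\rho')$. If $y_j=B$ or $z_\ell=A$, there is nothing to prove. Otherwise,
$$u_j'\ge u_j\ge u_\ell\ge u_\ell'\ge u_j'.$$
Thus $j$ and $\ell$ are highest earners in both situations. The fixed ranking gives $j=\ell$, and $y_j\preceq z_j$. ∎

**Proposition 4.** *If every imitation network over $\mathcal P$ on a tree is uniquely convergent, then (P1) or (P2) holds.*

The following lemma lets us prescribe the behavior of selected agents.

**Lemma 2.** *Consider a finite graph with matrices from $\mathcal P$ and given rewards, in which some agents are marked by pairs of the form $(p,p)$ or $(p,A)$. One can join each marked agent to the centers of two new stars, and assign strategies, matrices and rewards to the stars, so that the following holds whatever the original agents play. No star agent ever switches, and an agent marked $(p,q)$ chooses $p$ before the rewards are offered and $q$ afterwards.*

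*Proof.* Let $M$ exceed every payoff that an original agent can earn, with or without her reward, when each marked agent has two additional neighbors. For an agent marked $(p,q)$, let all members of the first star play $p$ and all members of the second play $q$.

The diagonal payoffs are positive. We can therefore choose the numbers of leaves so that both centers earn more than $M$ and the first earns more than the second, whatever the marked agent plays. If $q=A\ne p$, reward the second center enough to reverse this comparison.

Every star agent then copies a member of her own star. The marked agent copies the center with the higher payoff. ∎

*Proof of Proposition 4.* Each network below has a *focal* agent $j$ and at most three *leaders* adjacent to her. Pendant agents, called *fans*, are attached to the leaders and sometimes to $j$. Leaders and fans are marked, start at the first entry of their marks, and are completed by Lemma 2. The resulting graph is a tree. To *fire* a leader means to activate her fans and herself, so that they make their prescribed switches.

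Let $N$ be large. All payoffs of leaders, fans and $j$ have the form $\lambda N+O(1)$, and we call $\lambda$ the *level*. Fans have level $0$. A group of $\lfloor\mu N\rfloor$ fans playing $s$ contributes $\mu\pi_{ps}$ to the level of an agent who has matrix $\pi$ and plays $p$. A reward can raise an agent's level when playing $A$ by any prescribed amount. Strict comparisons of levels determine comparisons of payoffs for large $N$.

Call a pair $(s,t)$ *available* if fans can be made to switch permanently from $s$ to $t$ when their leader is fired. The pairs $(s,s)$ and $(s,A)$ are available. We use two kinds of leaders marked $(p,p)$.

- A *constant $p$-leader* has fans marked $(p,p)$ and any prescribed positive level.
- If $(s,t)$ is available and $\pi_{pt}\ne\pi_{ps}$, give the leader the matrix $\pi$, fans of type $(s,t)$, and enough fans marked $(p,p)$. Her level is positive both before and after firing, and it changes in the direction of $\pi_{pt}-\pi_{ps}$.

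*Step 1: if $(s,t)$ is available, then $\pi_{At}\ge\pi_{As}$ and $\pi_{qt}\le\pi_{qs}$ for all $\pi\in\mathcal P$ and $q\ne A$.*

Suppose that $\pi_{At}<\pi_{As}$. Take an $A$-leader whose level falls from $\lambda_1$ to $\lambda_2$, and a constant $q$-leader of level $\lambda>\lambda_1$, for any $q\neq A$. Reward the $A$-leader so that her two levels lie on opposite sides of $\lambda$.

Suppose instead that $\pi_{qt}>\pi_{qs}$. Take a $q$-leader whose level rises from $\lambda_1$ to $\lambda_2$, and a constant $A$-leader of level below $\lambda_1$. Reward the latter to a level strictly between $\lambda_1$ and $\lambda_2$.

In both cases let $j$ start at $q$ with no fans. Reward her so that, when playing $A$, she earns more than either leader. Before the rewards, the network is at equilibrium. After the rewards, the $A$-leader is ahead until the firing and the $q$-leader is ahead from then on. If $j$ is activated before the firing, she adopts $A$ permanently. If the firing comes first, she keeps $q$ permanently. This contradicts unique convergence.

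Using the pairs $(s,A)$, we obtain
$$\pi_{As}\le\pi_{AA},\qquad \pi_{qA}\le\pi_{qs}\quad(q\ne A).\tag{7}$$

*Step 2: if $B\ne A$ is not inert, there is a fading $B$-leader.* By this we mean a leader who starts at $B$ with any prescribed level $\lambda>0$, and has level at most $\theta\lambda$ after firing, for a fixed $\theta\in(0,1)$.

If row $B$ of some matrix is not constant, then (7) gives $\pi_{Bs}>\pi_{BA}$ for some $s$. Use the second kind of leader with the pair $(s,A)$. Otherwise $\pi_{BB}>\pi_{As}$ for some $\pi$ and $s$. Use a leader marked $(B,A)$ with fans marked $(s,s)$. In both cases, scaling the numbers of fans gives any initial level.

*Step 3: at most one strategy other than $A$ is not inert.*

Suppose that $B$ and $C$ are two such strategies. Choose $\pi\in\mathcal P$ and $s$ with $\max\{\pi_{Bs},\pi_{Cs}\}>0$, and name the strategies so that $\pi_{Cs}\ge\pi_{Bs}$. Give $j$ this matrix and fans marked $(s,s)$, so that her level is $1$ when playing $C$ and at most $1$ when playing $B$.

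Attach a fading $B$-leader of initial level $1+2\varepsilon$ and a fading $C$-leader of initial level $1+\varepsilon$. For small $\varepsilon>0$, both faded levels are below some $\lambda\in(0,1)$. Also attach a constant $B$-leader of level $\lambda$. With $j$ playing $B$, the network is at equilibrium before the rewards.

Fire the fading $B$-leader, activate $j$, and then fire the $C$-leader. Agent $j$ adopts $C$, becomes the highest earner in her neighborhood, and keeps $C$. If both leaders are fired before $j$ is activated, the highest earner is $j$ or the constant $B$-leader, and she keeps $B$. This is a contradiction.

If all strategies other than $A$ are inert, (7) now gives (P1). Otherwise, let $B$ be the unique exception and let $C$ be any inert strategy. Two steps remain, and both are vacuous if $m=2$.

*Step 4: $\pi_{AB}\le\pi_{AC}$ and $\pi_{BC}\le\pi_{BB}$ for all $\pi\in\mathcal P$.*

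By Step 1, it suffices to show that $(B,C)$ is available. Leave the fan unmarked and let her start at $B$. Attach to her a private fading $B$-leader and a private constant $C$-leader. Build both with $N^2$ in place of $N$, and put the constant level strictly between the initial level of the fading leader and the bound on her faded level.

The fan has degree three and payoff $O(1)$, and her remaining neighbor earns $O(N)$. She therefore copies the private leader with the higher payoff. She plays $B$ until we fire the fading leader and activate her, and plays $C$ from then on. The graph is still a tree.

*Step 5: $\pi_{CC}\le\pi_{Bs}$ for all $\pi\in\mathcal P$ and $s\in S$.*

Suppose that $\pi_{Cs}=\pi_{CC}>\pi_{Bs}$. Give $j$ this matrix and fans marked $(s,s)$, so that her level is $1$ when playing $C$ and some $\eta<1$ when playing $B$. Choose $\max\{\eta,\theta\}<\lambda<\lambda'<1$.

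Attach a fading $B$-leader of initial level $1$ and a constant $C$-leader of level $\lambda$. Attach also a third leader, marked $(C,A)$ and without fans, rewarded so that her level is $\lambda'$ once she plays $A$. With $j$ playing $B$, the network is at equilibrium before the rewards.

Fire the $B$-leader and activate $j$. She adopts $C$, reaches level $1$, and keeps $C$ permanently. If the third leader is also fired before $j$ is activated, then $j$ adopts $A$. From then on the highest earner is $j$ or the third leader, so she keeps $A$. This is a contradiction.

Inequalities (7) and Steps 4 and 5 give (P2). ∎

**Theorem 3.** *Let $\mathcal P$ be a nonempty set of $m\times m$ matrices with positive diagonal entries, and let ties be broken by fixed rankings. Every imitation network over $\mathcal P$ is uniquely convergent if and only if (P1) or (P2) holds. If neither holds, unique convergence fails on a tree.*

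*Proof.* For sufficiency, regard the maps $F_i^\rho$ as memoryless rules with $F_i^\rho\rightsquigarrow F_i^{\rho'}$ for $\rho\le\rho'$. Then apply Proposition 3, Corollary 1 and Theorem 1. Necessity is Proposition 4. ∎

**Corollary 2.** *Let $\mathcal P$ be as in Theorem 3.*

1. *For $m=2$, every imitation network over $\mathcal P$ is uniquely convergent if and only if $\pi_{AA}\ge\pi_{AB}$ and $\pi_{BB}\ge\pi_{BA}$ for all $\pi\in\mathcal P$. This also holds if agents keep their strategies when both strategies earn the highest payoff, as in [1].*
2. *For $m\ge3$, if some $\pi\in\mathcal P$ has $\pi_{pp}>\pi_{pq}$ for all $p\ne q$, then unique convergence fails on a tree in which every agent has the matrix $\pi$.*

*Proof.* For $m=2$, the stated inequalities are equivalent to "(P1) or (P2)". The counterexamples in Proposition 4 never have different strategies tied for the highest payoff, so they work under either tie rule.

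For sufficiency under the rule of [1], note that as the state or the rewards increase, the best $A$-payoff in a neighborhood cannot fall and the best $B$-payoff cannot rise. Corollary 1 therefore applies.

In statement 2, no strategy is inert for the set $\{\pi\}$, so both (P1) and (P2) fail for it. ∎

Sufficiency in statement 1 is known from [1], [3]. Necessity confirms the expectation expressed in [1] for every matrix with positive diagonal that violates one of the two inequalities.

For $m\ge3$, condition (P2) supplies a new positive class. An example, with rows and columns ordered $A,C,B$, is
$$\pi=\begin{pmatrix}4&3&1\\1&1&1\\1&2&4\end{pmatrix}.$$
Step 4 shows that switches to $A$ can make an agent move from $B$ to $C$. Networks over this matrix therefore need not be coordinating populations in the sense of [3], although all of them are uniquely convergent.

## V. Control through Payoff Incentives

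The algorithms of [1] search over a uniform reward or add targeted rewards in stages. The properties behind these operations hold throughout the classes of Theorem 3. Fix an initial equilibrium $x(0)$, and let $\bar x(\rho)$ be the limit under the rewards $\rho$.

**Corollary 3.** *Under (P1) or (P2), $\bar x(\rho)$ is reached after at most $2n$ switches and is nondecreasing in $\rho$. If the rewards are raised from $\rho$ to $\rho'$ after $\bar x(\rho)$ is reached, the network converges to $\bar x(\rho')$.*

*Proof.* Strategies increase along runs, and chains in the order have at most three elements. This gives the bound.

If $z\succeq x(0)$ and $F^\rho(z)\preceq z$, induction on time gives $x(k)\preceq z$. Hence $\bar x(\rho)$ is the least such $z$. For $\rho\le\rho'$, the state $z=\bar x(\rho')$ qualifies by Proposition 3, so $\bar x(\rho)\preceq\bar x(\rho')$.

By the same argument, the run restarted at $\bar x(\rho)$ converges to the least $z\succeq\bar x(\rho)$ with $F^{\rho'}(z)\preceq z$. This state is $\bar x(\rho')$. ∎

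Thus the uniform rewards that make every agent adopt $A$ form an upward closed set. If this set is nonempty, its infimum can be approximated by bisection.

## VI. Concluding Remarks

We have shown that $A$-coherence guarantees unique convergence for any finite number of strategies, without requiring monotone behavior. The condition is exact for imitative families that contain the copy rule. For imitation of the highest earner with positive diagonal payoffs, the exact condition is a short list of payoff inequalities.

These characterizations concern all networks built from given rules or matrices. A particular network may be uniquely convergent even when they fail. Two cases remain open: an exact criterion for non-imitative families, where Example 2 shows that (C2) is too strong, and the classification of payoff matrices with nonpositive diagonal entries.
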